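# A Short Proof of the PAC Guarantee for Delayed Q-Learning on General Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brázdil et al. (TheoretiCS, 2025) present a model-free algorithm that samples an unknown Markov decision process and bounds its maximal reachability probability from both sides. Their main theorem states that, with probability at least $1-\delta$, it returns correct bounds less than $\varepsilon$ apart, after a number of steps polynomial in $|Act|$, $p_{\min}^{-|S|}$, $1/\varepsilon$ and $\ln(1/\delta)$. We give a short, elementary proof that treats end components directly and obtains termination and an explicit step bound from one count.

The printed statement needs two corrections: the episode length must depend on $\varepsilon$, and learning must be re-enabled after a collapse. We give a counterexample for each omission. With these corrections, we prove the theorem for all MDPs, with the original update constants and confidence.

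## 1 Introduction

Markov decision processes (MDPs) describe systems that combine choice with chance. A basic verification task is to compute the largest probability with which a set of target states can be reached. Iterative methods approach this value from below and above, and stop when the two bounds are close. Their main obstacle is *end components*, regions where the system can stay forever and where upper bounds can sustain one another.

**Limited Information.** Brázdil et al. [1], extending [2], solve this task even when the MDP can only be sampled. Their algorithm adapts *delayed Q-learning* (DQL) [3]. It updates the bounds of an action from batches of samples, and switches learning off for that action after repeated unsuccessful updates. When an episode lasts too long, it collapses the frequently played actions as a suspected end component. The concluding theorem of [1, Section 6] says that this algorithm is *probably approximately correct* (PAC). Its proof rests on about thirty lemmas.

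**Proof Outline.** Call an episode *productive* if it records a sample or reaches its length limit. We argue as follows.

1. The number of productive episodes is bounded on every execution, by the update rules alone.
2. Suppose that an episode can reach neither an action that is still learning nor a trap. Then the largest reachable gap $G$ between the bounds satisfies $G<\theta\varepsilon+(1-\theta)G$, where $\theta=p_{\min}^{|S|}$. So the algorithm has already stopped.
3. Otherwise, the episode is productive with probability at least $\theta$.

This bounds the number of episodes. A union bound over those episodes then shows that only true end components are collapsed.

### 1.1 Related Work

We know of no analysis of this algorithm besides [1, 2]. Several ingredients below come from Strehl et al. [3, 4] and are also used in [1]: counting updates, applying Hoeffding's inequality to batches, proving the bounds correct by induction, and observing that a switched-off action nearly satisfies its Bellman equation. The alternative between being accurate and being likely to learn goes back to Kearns and Singh [5]. Our gap estimate is a quantitative form of the maximum-gap argument that [1] uses for known MDPs.

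Collapsing end components is standard [6, 7], as is expressing their value through a best exit (see [9]). Recognising them from long runs appears in [1, 2] and, in other forms, in [8, 9].

Later guarantees concern different algorithms. Those of [9, 10, 11] estimate the transition probabilities. The model-free method of [12] converges in the limit and excludes non-terminal end components.

### 1.2 Differences to the Published Article

We make two corrections to [1].

- **Episode length.** Episodes are cut off after $2i^3$ steps. The condition on $i$ in [1] does not involve $\varepsilon$, although the number of episodes does. A wrong collapse can therefore become almost certain (Example A.1). We require a lower bound on $i$ that is logarithmic in $1/\varepsilon$.
- **Learning flags.** A collapse can change the bounds of states, but the pseudo-code of [1] does not re-enable learning afterwards. An action can then keep an outdated bound forever (Example A.2). We add this reset.

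### 1.3 Contributions and Structure

Section 2 fixes notation, and Section 3.1 proves the one fact about collapsing that we need. Section 3.2 recovers the complete-information theorem of [1] from it and may be skipped. Section 4 proves the main theorem.

The proof needs no separate treatment of MDPs without end components. It also dispenses with the sets of converged actions, the auxiliary MDPs, the monotonicity of bounds under collapsing, the recurrence lemma and the normal approximation of [1].

## 2 Preliminaries

### 2.1 Markov Systems and Reachability

An MDP has finite sets $S$ of states and $Act$ of actions. The non-empty sets $Av(s)$ of available actions partition $Act$, and each action $a$ has a successor distribution $\Delta(a)$ on $S$. A *transition* is a pair $(a,s')$ with $\Delta(a,s')>0$. We write
$$\Delta(a)\langle f\rangle=\sum_{s'}\Delta(a,s')f(s').$$

Fix an initial state $\hat s$ and a target set $T$. The *value* $V(s)$ is the maximal probability of reaching $T$ from $s$. We put $V(a)=\Delta(a)\langle V\rangle$, so that $V(a)\le V(s)$ for $a\in Av(s)$. We use the following textbook characterisation [13, Section 10.6].

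**Fact I.** $V$ is the least function $f:S\to[0,1]$ such that $f=1$ on $T$ and $f(s)\ge\Delta(a)\langle f\rangle$ for all $s\notin T$ and $a\in Av(s)$.

### 2.2 Probabilistic Learning Algorithms

With *limited information*, an algorithm knows $\hat s$, can query $Av$ and membership in $T$, and can sample from $\Delta(a)$. It also knows numbers $A\ge|Act|$, $n\ge|S|$ (for instance $n=A$) and
$$0<p\le p_{\min}=\min\Big\{\frac{\Delta(a,s')}{|Av(s)|} : a\in Av(s),\ \Delta(a,s')>0\Big\}.$$

Let $0<\varepsilon\le1$ and $0<\delta<1$. An output $(l,u)$ is *correct* if $l\le V(\hat s)\le u$ and $u-l<\varepsilon$. The only other result we cite is Hoeffding's inequality [14].

**Fact II.** The mean of $m$ independent, identically distributed $[0,1]$-valued variables exceeds its expectation by $\eta$ or more with probability at most $e^{-2m\eta^2}$. The same holds for deviations below the expectation.

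## 3 Complete Information

### 3.1 Collapsing End Components

A *quotient* consists of a partition of $S$ into *blocks* and a set of *live* actions. The other actions are *retired*. We write $[s]$ for the block of $s$, and $Av(X)$ for the live actions of the states in a block $X$. A block is *terminal* if it meets $T$ or has no live action. In the *trivial* quotient, all blocks are singletons and all actions are live.

Let $B$ be a non-empty set of live actions, and let $R$ be the set of blocks that own them. To *collapse* $B$ is to merge the blocks of $R$ and retire $B$. We call $B$ an *end component* (EC) if all its successors lie in blocks of $R$, and these blocks can all reach one another using $B$. A quotient is *sound* if it arises from the trivial one by successively collapsing ECs.

**Lemma 3.1.** *In a sound quotient, $V$ is constant on every block. On a block $X$ disjoint from $T$, it equals $\max_{a\in Av(X)}V(a)$, where $\max\emptyset=0$.*

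*Proof.* We show by induction that $V$ is constant on blocks and that no retired action can leave its block. Collapsing an EC $B$ clearly preserves the second property. For the first, consider the blocks of $R$ with the least value $v$. An action $b\in B$ of such a block has $V(b)\le v$, and all its successors have value at least $v$. So they all have value $v$. By connectivity, so does every block of $R$.

Now let $X\cap T=\emptyset$ and $w=\max_{a\in Av(X)}V(a)$. Let $f$ equal $w$ on $X$ and $V$ elsewhere. Then $f\le V$, which gives the inequalities of Fact I for actions outside $X$ and for live actions of $X$. A retired action $a$ of $X$ has $\Delta(a)\langle f\rangle=w$. Hence Fact I yields $V\le f$, and so $V=f$. ∎

Both algorithms below store numbers $\mathsf{Up}(a),\mathsf{Lo}(a)\in[0,1]$ for each action. These define two functions on $S$, constant on blocks. If $[s]$ meets $T$, we set $U(s)=L(s)=1$. Otherwise,
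$$U(s)=\max_{a\in Av([s])}\mathsf{Up}(a),\qquad L(s)=\max_{a\in Av([s])}\mathsf{Lo}(a).$$
Thus $U=L$ on terminal blocks. In a sound quotient, Lemma 3.1 gives
$$\mathsf{Lo}\le V\le\mathsf{Up}\text{ on actions}\quad\Longrightarrow\quad L\le V\le U\text{ on states}.\tag{1}$$
A live action $a$ of a non-terminal block $X$ is *greedy* if $\mathsf{Up}(a)=U(X)$. In that case,
$$U(X)-L(X)\le\mathsf{Up}(a)-\mathsf{Lo}(a).\tag{2}$$

### 3.2 The General BRTDP Algorithm

When $\Delta$ is known, the BRTDP template of [1, Section 4] starts from a sound quotient and valid bounds. While $U(\hat s)-L(\hat s)\ge\varepsilon$, it selects some actions and replaces their bounds by $\Delta(a)\langle U\rangle$ and $\Delta(a)\langle L\rangle$. It may then pass to a coarser sound quotient.

On an infinite execution, the quotient eventually stabilises. The fairness assumptions of [1] then provide a set $W$ of non-terminal blocks, namely those visited infinitely often, with three properties:

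- $W$ contains $[\hat s]$.
- Every action of $W$ that is greedy infinitely often is selected infinitely often, and leads only to $W$ or to terminal blocks.
- No EC has all its blocks in $W$.

**Theorem 3.2.** *Every output of BRTDP is correct. If fairness holds (almost) surely, then BRTDP terminates (almost) surely.*

*Proof.* Correctness follows from (1) by induction. Suppose that a fair execution is infinite, and let $g=\limsup(U-L)$. For $X\in W$, choose an action $a_X$ that is greedy along a sequence of rounds attaining $g(X)$. This action is updated infinitely often, so (2) gives $g(X)\le\Delta(a_X)\langle g\rangle$.

We have $\max_W g\ge\varepsilon$, while $g=0$ on terminal blocks. Hence the maximisers of $g$ in $W$ are closed under the actions $a_X$. A minimal non-empty closed subset of them carries an EC, a contradiction. ∎

## 4 Limited Information

### 4.1 The General DQL Algorithm

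Put $\theta=p^n$. The update step, update count and delay are those of [1]:
$$\eta=\frac{\varepsilon\theta}{6n},\qquad \xi=2A\Big(1+\frac A\eta\Big),\qquad m=\Big\lceil\frac1{2\eta^2}\ln\frac{8\xi}\delta\Big\rceil.$$
We further set
$$K=\lceil3m\xi\rceil,\qquad N=K\Big\lceil\frac1\theta\ln\frac{4K}\delta\Big\rceil,$$
and let $i$ be any integer with
$$i\ge A\qquad\text{and}\qquad i\ge\frac{2n}\theta\ln\frac{8n^2AN}{\theta\delta}.\tag{3}$$

For each of the two *sides* $\mathsf{Up}$ and $\mathsf{Lo}$, every action has a flag and a batch. A batch is stored as a sum and a counter. *Lowering* a flag turns `yes` into `once` and `once` into `no`. *Resetting* a side sets all its flags to `yes` and leaves its batches unchanged.

**Algorithm 1** (from [1], with line 17 added).

```
 1  start from the trivial quotient, with Up = 1, Lo = 0,
      all flags yes and all batches empty
 2  while U(ŝ) − L(ŝ) ≥ ε:                                 (episode)
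 3    fix the greedy actions for this episode;  X ← [ŝ]
 4    repeat at most 2i³ times, until X is terminal:       (step)
 5      pick a greedy action a of X uniformly;  sample s' from Δ(a)
 6      unless a's Up-flag is no, record U(s') in its Up-batch
 7      unless a's Lo-flag is no, record L(s') in its Lo-batch
 8      if a's Up-batch has m entries, take their mean μ, empty it, and
 9        if μ < Up(a) − 2η:  Up(a) ← μ + η;  reset side Up
10        else:  lower a's Up-flag
11      if a's Lo-batch has m entries, take their mean μ, empty it, and
12        if μ > Lo(a) + 2η:  Lo(a) ← μ − η;  reset side Lo
13        else:  lower a's Lo-flag
14      X ← [s']
15    if the episode had 2i³ steps:                        (time-out)
16      collapse the set of actions played at least i times in it
17      reset both sides
18  return (L(ŝ), U(ŝ))
```

A batch *begins* with its first entry. Once complete, it *succeeds* if it changes the bound and *fails* otherwise.

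**Remark.** Our blocks are the representative states of [1]. The branch of [1] that collapses a set containing a target is never executed, since episodes end at targets. Also, [1] keeps the lower bounds of a component without exits, whereas we read them as $0$. On the executions covered by our theorem, they are $0$ by Lemmas 3.1 and 4.5, so the two descriptions agree.

### 4.2 Proof of Correctness

Within an episode, the current block follows a fixed Markov chain, which stops at terminal blocks. We call it the *greedy walk*. From now on, "reachable" refers to this walk, without the length limit. The first two lemmas hold on every execution, even after a wrong collapse.

**Lemma 4.1.** *If a transition or block is reachable from a block, then the greedy walk from that block takes or visits it within $n$ steps with probability at least $\theta$.*

*Proof.* Write $d_x=|Av(x)|\le1/p$. In a block with at least two states, every state has a retired action. So for every block $X$ and every $s\in X$,
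$$|Av(X)|\le1+\sum_{x\in X}(d_x-1)\le\prod_{x\in X}d_x\le d_s\,p^{1-|X|}.$$
A transition $(a,s')$ with $a\in Av(s)$ has $\Delta(a,s')\ge p\,d_s$. If $a$ is greedy, the walk therefore takes this transition from $X$ with probability at least $p^{|X|}$. The steps of a shortest path start in distinct blocks, whose sizes sum to at most $n$. ∎

Recall that an episode is *productive* if it records an entry in some batch or times out.

**Lemma 4.2.** *On each side, at most $\xi$ batches begin. Fewer than $K$ episodes are productive.*

*Proof.* Since $i\ge A$, an episode that times out plays some action at least $i$ times and retires it. So there are at most $A$ time-outs.

A success decreases $\mathsf{Up}(a)$ by more than $\eta$ and leaves it at least $\eta$. Hence each action has at most $1/\eta-1$ successes on this side, and symmetrically on the other. Counting time-outs too, each side is reset at most $A/\eta$ times.

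The resets divide the execution into at most $1+A/\eta$ periods. In each period, an action begins at most two batches on that side, because two failures turn its flag to `no`. This gives the bound $\xi$. Consequently, at most $2m\xi+A<K$ episodes are productive. ∎

Next, we exclude two kinds of statistical outliers.

**Assumption 1.** Consider any completed batch of an action $a$, with sampled successors $s_1,\dots,s_m$. Write $\bar f=\frac1m\sum_j f(s_j)$, and let $U_0,L_0$ be the functions $U,L$ when the batch began. Then
$$\begin{aligned}
\bar V&>V(a)-\eta, & \bar U_0&<\Delta(a)\langle U_0\rangle+\eta &&\text{for an $\mathsf{Up}$-batch},\\
\bar V&<V(a)+\eta, & \bar L_0&>\Delta(a)\langle L_0\rangle-\eta &&\text{for a $\mathsf{Lo}$-batch}.
\end{aligned}$$

**Lemma 4.3.** *Assumption 1 fails with probability at most $\delta/2$.*

*Proof.* Consider the $j$-th batch to begin on a given side, and condition on the history just before its first successor is sampled. This fixes $a$, $U_0$ and $L_0$. A flag cannot turn to `no` in the middle of a batch, so the batch uses the next $m$ samples of $a$. We may draw these in advance, independently from $\Delta(a)$, whether or not they are all used.

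By Fact II, each of the two inequalities fails with probability at most $e^{-2m\eta^2}\le\delta/(8\xi)$. By Lemma 4.2, it suffices to sum over both sides and all $j\le\xi$. ∎

Divide the first $i^2$ steps of each episode into $i$ *windows* of $i$ steps.

**Assumption 2.** In each completed window of the first $N$ episodes, the walk takes every transition that is reachable from the block where the window ends.

**Lemma 4.4.** *Assumption 2 fails with probability at most $\delta/4$.*

*Proof.* Fix an episode, a window and one of the at most $nA$ transitions. If the transition is reachable at the end of the window, it is reachable throughout the window.

The window contains $\lfloor i/n\rfloor$ disjoint stretches of $n$ steps. Given the past, the probability that the transition is reachable at the start of a stretch but is not taken in it is at most $1-\theta$, by Lemma 4.1. Put $x=\theta i/(2n)$. The total failure probability is at most
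$$N\,i\,nA\,(1-\theta)^{\lfloor i/n\rfloor}\le\frac{2n^2AN}\theta\,x\,e^{1-2x}\le\frac{2n^2AN}\theta\,e^{-x}\le\frac\delta4,$$
using $x\le e^{x-1}$ and (3). ∎

**Lemma 4.5.** *Under Assumptions 1 and 2, the following hold up to the end of episode $N$: the quotient is sound, $\mathsf{Lo}\le V\le\mathsf{Up}$, and $L\le V\le U$.*

*Proof.* Consider an episode that times out. Let $X$ be the block where its first window ends, which is not terminal. Let $D$ be the set of greedy actions of the blocks reachable from $X$.

By Assumption 2, every transition of $D$ is taken in the first window. So each of them leads to a non-terminal block from which $X$ is reachable. Hence $D$ is an EC, and the rest of the episode stays in it.

Every window thus ends in this EC. By Assumption 2, each action of $D$ is played in all $i$ windows. Any other action occurs only in the first window, and fewer than $i$ times, because that window also contains an action of $D$. So line 16 collapses exactly $D$, and the quotient stays sound.

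The inequalities follow by induction on time. They hold initially, and by (1) we only need to check successful batches. All entries of an $\mathsf{Up}$-batch satisfied $U(s_j)\ge V(s_j)$ when they were recorded. The new bound is therefore $\mu+\eta\ge\bar V+\eta>V(a)$. The other side is symmetric. ∎

It remains to bound the number of episodes. Call an episode *open* if, at its start, one of the following is reachable from $[\hat s]$:

- (a) a greedy action with a flag other than `no`, or
- (b) a block from which no terminal block is reachable.

**Lemma 4.6.** *Under Assumption 1, every episode that takes place is open.*

*Proof.* Consider the start of an episode that is not open, and put $g=U-L$. Let $a$ be a greedy action of a reachable block $X$.

The $\mathsf{Up}$-flag of $a$ is `no`, so two of its $\mathsf{Up}$-batches have failed since the last reset of that side (or since initialisation). The second lies entirely after that reset. Neither $\mathsf{Up}$ nor $U$ changes between resets. So the mean $\mu$ of this batch satisfies, for the *current* bounds,
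$$\mathsf{Up}(a)-2\eta\le\mu<\Delta(a)\langle U\rangle+\eta.$$
Symmetrically, $\mathsf{Lo}(a)>\Delta(a)\langle L\rangle-3\eta$. With (2), we obtain
$$g(X)<\Delta(a)\langle g\rangle+6\eta.\tag{4}$$

Let $G$ be the maximum of $g$ over the reachable blocks. The episode takes place, so $G\ge\varepsilon$, and a block attaining $G$ is not terminal. Run the greedy walk from such a block for up to $n$ steps, applying (4) at each step. Since (b) fails, Lemma 4.1 shows that the walk ends in a terminal block with probability at least $\theta$. There $g=0$, so
$$G<6\eta n+(1-\theta)G=\theta\varepsilon+(1-\theta)G.$$
This gives $G<\varepsilon$, a contradiction. ∎

**Theorem 4.7.** *For every MDP and every $i$ satisfying (3), with probability at least $1-\delta$, Algorithm 1 stops within $2i^3N$ steps and returns a correct output.*

*For $n=|S|$, $A=|Act|$, $p=p_{\min}$ and the least such $i$, this bound is polynomial in $|Act|$, $p_{\min}^{-|S|}$, $1/\varepsilon$ and $\ln(1/\delta)$.*

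*Proof.* Given the past, an open episode is productive with probability at least $\theta$. Indeed, by Lemma 4.1 it reaches the action in (a) or the block in (b) within $n\le 2i^3$ steps with at least that probability. In case (a), the first play of the action is recorded, since its flags are lowered only when it is played. In case (b), the episode times out.

Split the first $N$ episodes into $K$ consecutive groups of equal size. Suppose that all these episodes take place and are open. By Lemma 4.2, some group then consists entirely of open, unproductive episodes. This has probability at most
$$K(1-\theta)^{N/K}\le\delta/4.$$

By Lemmas 4.3 and 4.4, with probability at least $1-\delta$ this event does not occur and both assumptions hold. Lemma 4.6 then shows that fewer than $N$ episodes take place, each with at most $2i^3$ steps. The output is correct by Lemma 4.5 and the stopping condition.

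Finally, since $|S|\le|Act|$, each of $1/\eta$, $\xi$, $m$, $K$, $N$ and the least $i$ is polynomially bounded in the stated quantities. ∎

The condition on $i$ in [1] also holds above a polynomial threshold, so it can be imposed alongside (3) without losing the polynomial bound.

## 5 Conclusion and Future Work

We derived the PAC guarantee from a count of productive episodes and one inequality for the gap between the bounds. The termination argument does not use the soundness of the collapses. This independence lets us bound the number of episodes first and choose their length afterwards.

We kept the update constants of [1], which are too large for practical use. It would be interesting to replace $n/\theta$ by a hitting time of the given instance.

## A Counterexamples

These examples justify the corrections of Section 1.2 and are not used in the proof. In both, $t$ is the only target, $\delta$ is fixed, and $\varepsilon\to0$.

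**Example A.1 ($i$ independent of $\varepsilon$).** Let $\hat s$ have one action $a$, leading to $\hat s$ and $t$ with probability $\frac12$ each. Then $V(\hat s)=1$. Keep $i$ fixed, as [1] permits.

No batch is completed in the first $\lfloor(m-1)/(2i^3)\rfloor$ episodes, and each of them times out with probability at least $2^{-2i^3}$. Since $m\to\infty$, one of them does so with probability tending to $1$. Then $a$ is retired and the output is $(0,0)$, with or without line 17.

**Example A.2 (no reset after a collapse).** Delete line 17 and take the least $i$ satisfying (3). Then $i^3=o(m)$, $m2^{-i}\to0$ and $m\eta^2\to\infty$. Consider the following MDP, in which $V(\hat s)=\frac12$.

| State | Action | Successor |
|---|---|---|
| $\hat s$ | $a$ | $x$ |
| $x$ | $b_1,\dots,b_{20}$ | $y$ |
| $y$ | $r$ | $x$ |
| $y$ | $c$ | $t$ or $z_1$, each with probability $\frac12$ |
| $z_1$ | $d_1$ | $z_2$ |
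| $z_2$ | $d_2$ | $z_3$ |
| $z_3$ | $d_3$ | $z_3$ |

We show that $L(\hat s)$ stays $0$. The statements below hold with probability tending to $1$, by the law of large numbers and Fact II.

*Early episodes.* Until some $b_j$ completes a batch or $x$ is merged, we have $U(x)=1$ and $L(x)=0$, and $r$ and all $b_j$ are greedy. While $c$ is also greedy, each episode plays $a$ and $c$ once and visits $x$ a geometric number of times, with mean $2$. In the first $7m$ episodes, all these numbers are below $i$. So the only time-out while $c$ is greedy occurs on the first visit to $z_3$, and it retires only $d_3$.

*Upper bounds.* The first $\mathsf{Up}$-batch of $d_2$ succeeds around episode $2m$, and the second of $d_1$ around episode $4m$. Within $2m$ further episodes, $\mathsf{Up}(c)$ drops below $1$. This happens after episode $3m$ and before episode $7m$. The next episode is trapped in $\{x,y\}$ and collapses $r$ and all $b_j$. By then, each $b_j$ has been played at most $(\frac{14}{20}+o(1))m<m$ times. So $L(x)=0$ until this collapse.

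*Lower bounds.* Before the collapse, only $c$ completes a $\mathsf{Lo}$-batch with positive mean. Its first batch succeeds in episode $m$. Its next two fail, because all three means lie within $\eta/2$ of $\frac12$. The batches of $a$ ending in episodes $2m$ and $3m$ fail as well. So both $\mathsf{Lo}$-flags are `no` before the collapse.

The collapse raises $L(x)$ to about $\frac12$, but $a$ no longer records this value. The remaining actions $d_1$ and $d_2$ only see lower bound $0$, so side $\mathsf{Lo}$ is never reset again. Thus $L(\hat s)=0$ forever, and the algorithm never returns a correct output.
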